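# A Short Proof of the Quantum Query Bounds for Finite-horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2025) gave quantum algorithms for time-dependent Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. We give a short proof of their guarantees, with logarithmic factors suppressed as in their summary tables. (1) With a quantum generative model and known rewards, for every $\epsilon\in(0,H]$, ordinary backward induction finds an $\epsilon$-optimal policy and V-values with $\tilde O(S\sqrt A H^{2.5}/\epsilon)$ queries, and Q-values as well with $\tilde O(SAH^{2.5}/\epsilon)$ queries. The error analysis is one induction with a quadratic potential. It needs no variance reduction, variance estimation, one-sided updates or total-variance lemma. (2) With exact dynamics, the approximate algorithm follows as a corollary. We also derive their lower bounds in both settings from one family of instances, for $S\ge3$, $A,H\ge2$, $\epsilon<(H-1)/4$, and accuracy required at every stage.

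## 1. Introduction

A finite-horizon MDP is solved by backward induction, which takes one expectation for each state, action and stage and then maximizes over actions. Quantum computers accelerate both operations. The difficulty is to control how the estimation errors accumulate over $H$ stages.

Wang et al. (2021) studied this question for discounted MDPs, and Luo et al. (2025) and Ambainis et al. (2025) for finite horizons. We take the main theorem of Luo et al. to be their pair of generative-model guarantees. Their algorithm **QVI-3** uses $\tilde O(S\sqrt AH^3/\epsilon)$ queries. Their algorithm **QVI-4** uses $\tilde O(SAH^{2.5}/\epsilon)$ queries for a restricted range of $\epsilon$, and also returns Q-values. Following Sidford et al. (2018), the latter combines variance reduction over several epochs, variance estimates, one-sided updates and a total-variance lemma.

The closest work, and the simplest proof we know of, is Doriguello (2026). It removes variance reduction and obtains $\tilde O(S\sqrt AH^{2.5}/\epsilon)$ for $\epsilon\le\sqrt H$, so that rate is not new here. It uses the mean estimator of Kothari and O'Donnell (2023) and a separate variance estimate that makes each update one-sided. Its analysis then passes to the variance of the optimal value function and applies a total-variance lemma.

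This leaves a question: *can these remaining steps be removed too?* They can. Our contributions are the following.

- In the generative model setting (Section 4), we prove both guarantees for all $\epsilon\in(0,H]$. A quadratic potential pays for each estimation error at the stage where it occurs, and one inequality bounds both the values and the policy. The only cited tools are amplitude estimation and maximum finding. **The whole proof is Appendices B.1–B.3.**
- In the exact dynamics setting (Section 3), we obtain the approximate algorithm by simulating the generative model.
- We prove the lower bounds directly, without passing through discounted MDPs. Tables 1 and 2 compare the results.

Several ideas are borrowed. Telescoping squared values underlies total-variance bounds (Azar et al., 2013), and it has been applied to computed values in regret analysis (Zhang et al., 2021). Zurek and Chen (2026) give a related short error decomposition for classical discounted planning. Our step is to place the square inside the Bellman induction hypothesis. The dyadic splitting in our estimator comes from Heinrich (2002) and Montanaro (2015). Our treatment of erroneous estimates inside maximum finding follows Chen and de Wolf (2023) and Doriguello (2026).

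## 2. Preliminaries

**Notation.** Let $[H]=\{0,\dots,H-1\}$. For a failure probability $\delta\in(0,1)$, put $\ell=\log_2(2H)$ and $L=\log_2(2SAH/\delta)$. Vector inequalities hold entrywise.

**MDP preliminaries.** At stage $h\in[H]$, action $a$ in state $s$ earns $r_h(s,a)\in[0,1]$ and leads to $s'\sim P_h(\cdot|s,a)$. For a vector $v$ indexed by states, $P_hv$ and $\sigma_h^2(v)$ denote the mean and variance of $v(s')$ as functions of $(s,a)$. A policy $\pi$ assigns an action to each pair $(s,h)$. Starting from $V_H^\pi=V_H^*=0$, the value functions satisfy

$$Q_h^\pi=r_h+P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=Q_h^\pi(s,\pi(s,h)),$$

$$Q_h^*=r_h+P_hV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$

As in Luo et al., V-values or Q-values are *$\epsilon$-optimal* if they are within $\epsilon$ of $V_h^*$ or $Q_h^*$ in every entry and at every stage. A policy is $\epsilon$-optimal if its V-values are.

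| Goal | Bound | Luo et al. | This paper |
|---|---|---|---|
| Optimal $\pi$ and $V$ | quantum upper | $S^2\sqrt AH$ | same |
| $\epsilon$-optimal $\pi$ and $V$ | quantum upper | $S^{1.5}\sqrt AH^3/\epsilon$ | $S^{1.5}\sqrt AH^{2.5}/\epsilon$ |
| $\epsilon$-optimal $\pi$ or $V$ | classical lower | $S^2A$ | $S^2AH$ |

*Table 1. Exact dynamics setting, up to logarithmic factors. Parameter ranges are in Theorems 3.1–3.3.*

| $\epsilon$-optimal goal | Bound | Luo et al. | This paper |
|---|---|---|---|
| $\pi$, $V$ and $Q$ | quantum upper | $SAH^{2.5}/\epsilon$ | same |
| $\pi$ and $V$ | quantum upper | $S\sqrt AH^3/\epsilon$ | $S\sqrt AH^{2.5}/\epsilon$ |
| $Q$ | quantum lower | $SAH^{1.5}/\epsilon$ | $SAH^2/\epsilon$ |
| $\pi$ or $V$ | quantum lower | $S\sqrt AH^{1.5}/\epsilon$ | $S\sqrt AH^2/\epsilon$ |
| $\pi$, $V$ or $Q$ | classical lower | $SAH^3/\epsilon^2$ | same |

*Table 2. Generative model setting, up to logarithmic factors. Parameter ranges are in Theorems 4.3–4.5.*

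**Quantum preliminaries.** We count oracle calls, including inverse and controlled calls. Like Luo et al., we assume that registers are long enough for rounding to be ignored. We use three published results.

**Theorem 2.1** (Amplitude estimation; Brassard et al., 2002, Theorem 12). *Suppose that measuring $U|0\rangle$ yields a random variable $Y\in[0,u]$. For an integer $n\ge1$ and $\zeta\in(0,1/2]$, one can use $O(n\log(1/\zeta))$ calls to $U$ to obtain $y\in[0,u]$ such that, with probability at least $1-\zeta$,*

$$|y-\mathbb EY|\le \frac{7\sqrt{u\,\mathbb EY}}{n}+\frac{10u}{n^2}.$$

This is the cited theorem applied to a qubit that equals $1$ with probability $Y/u$, followed by a median of repetitions.

**Theorem 2.2** (Maximum finding; van Apeldoorn et al., 2020, Theorem 49, extending Dürr and Høyer, 1996). *Suppose that measuring $U|0\rangle$ yields a random element $Z$ of a finite totally ordered set. Given $p\in(0,1]$ and $\eta\in(0,1/2]$, there is an algorithm making at most $T=O(p^{-1/2}\log(1/\eta))$ black-box calls to $U$ with the following property. If $\Pr[Z\ge t]\ge p$, then with probability at least $1-\eta$ it returns some $z\ge t$ in the support of $Z$.*

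**Theorem 2.3** (Exact amplitude amplification; Brassard et al., 2002, Theorem 4). *If a flagged component of $U|0\rangle$ has known squared norm $p>0$, then its normalization can be prepared exactly with $O(p^{-1/2})$ calls to $U$.*

## 3. Exact Dynamics Setting

The classical oracle $O_{\mathcal M}$ maps $(s,a,h,s')$ to $(r_h(s,a),P_h(s'|s,a))$. The quantum oracle $O_{\mathcal{QM}}$ writes the same two numbers into registers in superposition. The results of this section are proved in Appendix A.

**Theorem 3.1** (Classical lower bound). *Let $S\ge3$, $A,H\ge2$ and $0<\epsilon<(H-1)/4$. Finding $\epsilon$-optimal V-values, or an $\epsilon$-optimal policy, with probability at least $0.9$ takes $\Omega(S^2AH)$ queries to $O_{\mathcal M}$ in the worst case. If accuracy is required only at stage $0$, it takes $\Omega(S^2A)$ queries.*

### 3.1. Speedup on $A$

The first algorithm is **QVI-1** of Luo et al., which needs no simplification.

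**Theorem 3.2** (Exact solution). *An optimal policy and all $V_h^*$ can be found with probability at least $1-\delta$ using $O(S^2\sqrt AH\log(2SH/\delta))$ queries to $O_{\mathcal{QM}}$.*

### 3.2. Speedup on $S$

The next result needs no separate estimator or error analysis, because $O_{\mathcal{QM}}$ can simulate the generative model.

**Theorem 3.3** (Approximate solution). *For $0<\epsilon\le H$, using $O(S^{1.5}\sqrt AH^{2.5}\ell^2L^2/\epsilon)$ queries to $O_{\mathcal{QM}}$, one can find $\hat\pi$ and $\{\hat V_h\}$ such that, with probability at least $1-\delta$,*

$$V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*\qquad\text{for all }h\in[H].\tag{1}$$

The comparison in Table 1 is up to logarithms: we have two factors of $L$, where Theorem 3.9 of Luo et al. displays one.

## 4. Generative Model Setting

Here the rewards are known. A classical generative model returns a sample from $P_h(\cdot|s,a)$. A quantum generative model is a unitary

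$$\mathcal G:\ |s,a,h\rangle|0\rangle|0\rangle\mapsto|s,a,h\rangle\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s'\rangle|w_{s'}\rangle,$$

where the auxiliary unit vectors $|w_{s'}\rangle$ are arbitrary. The results of this section are proved in Appendix B.

### 4.1. Technical Overview

Suppose that each expectation is estimated with error at most $\lambda(\sigma^2+H)$, where $\sigma^2$ is the variance of the quantity being averaged. Averaging the function $-\lambda x^2$ loses exactly $\lambda\sigma^2$ compared with evaluating it at the mean. A multiple of this function can therefore absorb the variance part of the error. The remaining part, $\lambda H$ per stage, totals $\lambda H^2$.

**Lemma 4.1** (Stability of backward induction). *Let $0<\epsilon\le H$ and $\lambda=\epsilon/(16H^2)$. Let $\tilde Q_h$, $h\in[H]$, have entries in $[0,H]$. Put $\tilde V_H=0$ and $\tilde V_h(s)=\max_a\tilde Q_h(s,a)$, and let $\hat\pi(s,h)$ be any maximizer. Suppose that*

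$$|\tilde Q_h-r_h-P_h\tilde V_{h+1}|\le\lambda\big(\sigma_h^2(\tilde V_{h+1})+H\big)\qquad\text{for all }h\in[H].\tag{2}$$

*Then, for all $h\in[H]$,*

$$Q_h^*-\tfrac\epsilon2\le\tilde Q_h\le Q_h^{\hat\pi}+\tfrac\epsilon2,\qquad V_h^*-\tfrac\epsilon2\le\tilde V_h\le V_h^{\hat\pi}+\tfrac\epsilon2 .$$

The accuracy in (2) can be reached without knowing or estimating the variance.

**Lemma 4.2** (Mean estimation). *Suppose that measuring $U|0\rangle$ yields $X\in[0,H]$ with variance $\sigma^2$. Let $0<\lambda\le1/(16H)$ and $\zeta\in(0,1/2]$. With $O\big(\ell^2\log(1/\zeta)/(\lambda\sqrt H)\big)$ calls to $U$, one can estimate $\mathbb EX$ to within $\lambda(\sigma^2+H)$ with probability at least $1-\zeta$.*

Lemma 4.2 also follows, without the factor $\ell^2$, from the estimator of Kothari and O'Donnell (2023), since $2\lambda\sqrt H\sigma\le\lambda(\sigma^2+H)$. We prove it from Theorem 2.1 so that no part of the variance argument rests on a citation.

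### 4.2. Quantum Value Iteration

**Algorithm 1.** Input: $\epsilon\in(0,H]$, $\delta\in(0,1)$, and a mode, *table* or *search*.

1. Set $\lambda=\epsilon/(16H^2)$ and $\tilde V_H=0$.
   - In table mode, set $\zeta=\delta/(2SAH)$.
   - In search mode, set $\eta=\delta/(2SH)$ and $\zeta=\eta^2/(2T^2)$, where $T$ is the bound in Theorem 2.2 for $p=1/(2A)$.
2. For $h=H-1,\dots,0$ and each state $s$, define the procedure $\mathrm{Est}(a)$ as follows. Apply Lemma 4.2 to $\tilde V_{h+1}(s')$ with $s'\sim P_h(\cdot|s,a)$, clip the result to $[0,H-h-1]$, and add $r_h(s,a)$.
   - In table mode, set $\tilde Q_h(s,a)=\mathrm{Est}(a)$ for every $a$. Let $\tilde V_h(s)$ be the maximum and $\hat\pi(s,h)$ a maximizer.
   - In search mode, let $U$ generate the pair $(\mathrm{Est}(a),a)$ for a uniformly random $a$, with all measurements deferred. Order pairs lexicographically, and let $(\tilde V_h(s),\hat\pi(s,h))$ be the output of Theorem 2.2.
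3. Return $\hat\pi$ and $\hat V_h=\tilde V_h-\epsilon/2$. In table mode, also return $\hat Q_h=\tilde Q_h-\epsilon/2$.

The next two theorems together are the main theorem. Table mode gives the guarantee of **QVI-4**, and search mode gives that of **QVI-3**.

**Theorem 4.3** (Correctness of Algorithm 1). *For $0<\epsilon\le H$, with probability at least $1-\delta$, the output satisfies (1) and, in table mode, also*

$$Q_h^*-\epsilon\le\hat Q_h\le Q_h^{\hat\pi}\le Q_h^*\qquad\text{for all }h\in[H].$$

**Theorem 4.4** (Complexity of Algorithm 1). *For $0<\epsilon\le H$, the number of queries to $\mathcal G$ is $O(SAH^{2.5}\ell^2L/\epsilon)$ in table mode and $O(S\sqrt AH^{2.5}\ell^2L^2/\epsilon)$ in search mode.*

### 4.3. Classical and Quantum Lower Bounds

**Theorem 4.5** (Lower bounds). *Let $S\ge3$, $A,H\ge2$ and $0<\epsilon<\max\{1/2,(H-1)/4\}$. An algorithm that succeeds with probability at least $0.9$ needs, in the worst case:*

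1. *$\Omega(SAH^3/\epsilon^2)$ classical samples for $\epsilon$-optimal Q-values, V-values or a policy;*
2. *$\Omega(SAH^2/\epsilon)$ queries to $\mathcal G$ for $\epsilon$-optimal Q-values;*
3. *$\Omega(S\sqrt AH^2/\epsilon)$ queries to $\mathcal G$ for $\epsilon$-optimal V-values or a policy.*

## 5. Conclusion

One quadratic potential replaces the error-propagation arguments behind the three approximate algorithms of Luo et al. In the range of Theorem 4.5, the quantum upper and lower bounds for the generative model differ by a factor of $\sqrt H$, up to logarithms. We do not close that gap.

## References

- Ambainis, A. Quantum lower bounds by quantum arguments. *JCSS* 64, 2002.
- Ambainis, A., Doriguello, J. F., and Lim, D. A bit of freedom goes a long way. arXiv:2507.22854, 2025.
- van Apeldoorn, J., Gilyén, A., Gribling, S., and de Wolf, R. Quantum SDP-solvers: Better upper and lower bounds. *Quantum* 4, 2020.
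- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
- Barnum, H., Saks, M., and Szegedy, M. Quantum query complexity and semi-definite programming. *CCC*, 2003.
- Brassard, G., Høyer, P., Mosca, M., and Tapp, A. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.
- Chen, Y. and Wang, M. Lower bound on the computational complexity of discounted Markov decision problems. arXiv:1705.07312, 2017.
- Chen, Y. and de Wolf, R. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- Doriguello, J. F. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
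- Dürr, C. and Høyer, P. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
- Grover, L. K. Synthesis of quantum superpositions by quantum computation. *Physical Review Letters* 85, 2000.
- Heinrich, S. Quantum summation with an application to integration. *Journal of Complexity* 18, 2002.
- Kothari, R. and O'Donnell, R. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- Luo, B., Huang, Y., Allcock, J., Lin, X., Zhang, S., and Lui, J. C. S. Quantum algorithms for finite-horizon Markov decision processes. *ICML*, 2025. arXiv:2508.05712.
- Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.
- Montanaro, A. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A* 471, 2015.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
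- Wang, D., Sundaram, A., Kothari, R., Kapoor, A., and Roetteler, M. Quantum algorithms for reinforcement learning with a generative model. *ICML*, 2021.
- Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? *COLT*, 2021.
- Zurek, M. and Chen, Y. Bellman residual bracketing. arXiv:2611.19566, 2026.

## A. Exact Dynamics Setting

### A.1. The Hard Instances

We use stage-dependent bandits that feed into absorbing states, in the spirit of Domingues et al. (2021). Assume $0<\epsilon<(H-1)/4$, and fix $\gamma\in[3\epsilon/(H-1),1]$.

Let $k=\lfloor S/3\rfloor$. There are $k$ *good* absorbing states $g_j$ with reward $1$ and $k$ *bad* absorbing states $b_j$ with reward $0$. The other states are *decision states* with reward $0$.

A *row* is a pair $(s,h)$ with $s$ a decision state and $h\le(H-1)/4$. There are $N\ge SH/12$ rows. Fix a default action $a_0$. A *coordinate* is a triple $i=(s,a,h)$ with $(s,h)$ a row and $a\ne a_0$. There are $M=N(A-1)$ coordinates.

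An input $x\in\{0,1\}^M$ determines the transitions. From a decision state, every action leads to an absorbing state, which is good with the following probability:

- $(1-\gamma)/2+\gamma x_i$ for coordinate $i$;
- $(1-\gamma)/2$ for the default action in a row, if the goal is V-values or Q-values;
- $1/2$ for the default action in a row, if the goal is a policy;
- $0$ outside the rows.

The destinations are $g_0$ and $b_0$ unless stated otherwise.

Let $\mathcal X=\{0,1\}^M$ if the goal is Q-values. Otherwise let $\mathcal X$ consist of the strings with at most one $1$ in each row. Two strings of $\mathcal X$ are *adjacent* if they differ in one bit. In particular, $0$ is adjacent to each unit vector $\mathbf e_i$.

**Claim.** *No output is correct for two adjacent inputs.*

*Proof.* Let the inputs differ at $(s,a,h)$. Under any policy, an action at $(s,h)$ has Q-value $H-1-h$ times its probability of reaching a good state. So the flip changes $Q_h^*(s,a)$ by

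$$\Delta=\gamma(H-1-h)\ge 9\epsilon/4>2\epsilon.$$

For the other two goals, the row is all zero in one input and contains a single $1$ in the other. For V-values, $V_h^*(s)$ therefore changes by $\Delta$. For policies, every non-default action loses $\Delta/2>\epsilon$ in the first input, and the default action loses $\Delta/2$ in the second. ∎

### A.2. Proof of Theorem 3.1

We hide the nonzero transition entries, as in Chen and Wang (2017). Take $\gamma=1$ and give each coordinate $i$ an independent uniform label $j_i\in[k]$. Coordinate $i$ leads to $b_{j_i}$ if $x_i=0$ and to $g_{j_i}$ if $x_i=1$. Let $T_i$ count the queries to coordinate $i$ on input $0$.

The oracles for $0$ and $\mathbf e_i$ differ only at $(i,b_{j_i})$ and $(i,g_{j_i})$. Call a query to either entry a *hit*. With the same coins, the two runs agree until a hit. By the Claim, a hit occurs on input $0$ with probability at least $0.8$.

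Fix the coins and all other labels. Before a hit, the answers do not depend on $j_i$, and each query hits for at most one value of $j_i$. So the first $\lfloor k/2\rfloor$ queries to $i$ contain a hit with probability at most $1/2$. It follows that $\Pr[T_i>k/2]\ge0.3$, and hence

$$\sum_i\mathbb ET_i\ge0.15\,kM=\Omega(S^2AH).$$

Keeping only the rows with $h=0$ gives the second statement. ∎

### A.3. Proofs of Theorems 3.2 and 3.3

For Theorem 3.2, suppose $V_{h+1}^*$ is known. Then $Q_h^*(s,a)$ can be computed reversibly with $O(S)$ queries. Apply Theorem 2.2 to $(Q_h^*(s,a),a)$ for uniform $a$, with $p=1/A$ and $\eta=\delta/(2SH)$. Do this for every $(s,h)$, in decreasing order of $h$, and take a union bound.

For Theorem 3.3, we prepare the transition state as in Grover (2000). Take a uniform superposition over $s'$, query $P_h(s'|s,a)$, rotate a flag to amplitude $\sqrt{P_h(s'|s,a)}$, and undo the query. The flagged component is

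$$S^{-1/2}\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s'\rangle.$$

Its squared norm is $1/S$ for every $(s,a,h)$. Theorem 2.3 therefore implements $\mathcal G$ exactly with $O(\sqrt S)$ queries. Each reward costs $O(1)$ further queries when it is needed. Now apply Theorems 4.3 and 4.4 in search mode. ∎

## B. Generative Model Setting

### B.1. Proof of Lemma 4.1

For $0\le h\le H$ and $x\in[0,H]$, define

$$\Phi_h(x)=2\lambda\,(4H^2-3Hh-x^2).$$

Then $0\le\Phi_h(x)\le\epsilon/2$. Since $4\lambda H\le1$, the map $x\mapsto x+\Phi_h(x)$ is increasing.

Fix $(s,a,h)$. Let $X=\tilde V_{h+1}(s')$ for $s'\sim P_h(\cdot|s,a)$, with mean $\mu$ and variance $\sigma^2$. Write $q=\tilde Q_h(s,a)$, $r=r_h(s,a)$ and $e=|q-r-\mu|$. We have $q^2-\mu^2=(q+\mu)(q-\mu)\le2H(1+e)$. Together with (2), this gives

$$\Phi_h(q)-\mathbb E\,\Phi_{h+1}(X)=2\lambda\,(3H+\sigma^2+\mu^2-q^2)\ \ge\ 2\lambda(\sigma^2+H)-4\lambda He\ \ge\ e.\tag{3}$$

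We show by backward induction that

$$V_h^*\le\tilde V_h+\Phi_h(\tilde V_h),\qquad V_h^{\hat\pi}\ge\tilde V_h-\Phi_h(\tilde V_h).\tag{4}$$

Both hold at $h=H$. If they hold at $h+1$, then (3) gives

$$Q_h^*(s,a)\le r+\mu+\mathbb E\,\Phi_{h+1}(X)\le q+\Phi_h(q),$$

$$Q_h^{\hat\pi}(s,a)\ge r+\mu-\mathbb E\,\Phi_{h+1}(X)\ge q-\Phi_h(q).$$

In the first line, maximize over $a$, using that $x+\Phi_h(x)$ is increasing. In the second, take $a=\hat\pi(s,h)$. This proves (4) at stage $h$. Since $\Phi_h\le\epsilon/2$, these two lines and (4) give the lemma. ∎

### B.2. Proof of Lemma 4.2

Put $\kappa=\lambda/4$, $J=\lceil\log_2H\rceil$, $K=2J+2$ and $n=\lceil5\sqrt{K/H}/\kappa\rceil$. We apply Theorem 2.1 a total of $K+1$ times, each time with this $n$ and failure probability $\zeta/(K+1)$. The cost is $O(Kn\log(K/\zeta))$, which is within the stated bound. Assume that all the applications succeed.

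First estimate $\mathbb EX$ with $u=H$, obtaining $m\in[0,H]$. As $n\ge17\sqrt H$, the error is at most $17H/n\le\sqrt H$. Hence $D=X-m$ satisfies $\mathbb ED^2\le\sigma^2+H$.

Let $B_0=[0,1]$ and $B_j=(2^{j-1},2^j]$ for $1\le j\le J$. Put $Y_{j,\pm}=|D|$ if $\pm D\in B_j$, and $Y_{j,\pm}=0$ otherwise. At most one of these $K$ variables is nonzero, and

$$D=\sum_j(Y_{j,+}-Y_{j,-}),\qquad\sum_{j,\pm}2^jY_{j,\pm}\le1+2D^2 .$$

Estimate each $\mathbb EY_{j,\pm}$ with $u=2^j$, obtaining $y_{j,\pm}$. The AM–GM inequality and $\kappa2^j\le1$ give

$$|y_{j,\pm}-\mathbb EY_{j,\pm}|\le\kappa\,2^j\,\mathbb EY_{j,\pm}+\frac{49/4+10}{\kappa n^2}\le\kappa\,2^j\,\mathbb EY_{j,\pm}+\frac{\kappa H}{K}.$$

Return $m+\sum_j(y_{j,+}-y_{j,-})$. Its error is at most

$$\kappa(1+2\,\mathbb ED^2)+\kappa H\le4\kappa(\sigma^2+H)=\lambda(\sigma^2+H).\qquad∎$$

### B.3. Proofs of Theorems 4.3 and 4.4

Fix $(s,h)$ and condition on the previously computed vector $\tilde V_{h+1}$, whose entries lie in $[0,H-h-1]$. Let $I_a$ be the closed interval of values in $[0,H-h]$ that satisfy (2) at $(s,a,h)$. Clipping cannot increase the error, so $\mathrm{Est}(a)\in I_a$ with probability at least $1-\zeta$.

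**Table mode.** By a union bound, (2) holds everywhere with probability at least $1-\delta$.

**Search mode.** Let $t=\max_a\min I_a$. We claim that, with probability at least $1-2\eta$, the returned pair $(v,\hat a)$ satisfies $v\in I_{\hat a}$ and $v\ge t$.

Project $|\psi\rangle=U|0\rangle$ onto the outcomes $(v,a)$ with $v\in I_a$, and normalize to get $|\psi'\rangle$. Then $\||\psi\rangle-|\psi'\rangle\|\le\sqrt{2\zeta}$. Following $U$ by the plane rotation from $|\psi\rangle$ to $|\psi'\rangle$ gives a unitary $U'$ with $\|U-U'\|\le\sqrt{2\zeta}$.

Under $U'$, every outcome has $v\in I_a$. An action attaining the maximum in the definition of $t$ appears with probability at least $(1-\zeta)/A\ge1/(2A)$, and then $v\ge t$. With $U'$, Theorem 2.2 thus returns a pair as claimed with probability at least $1-\eta$. Replacing its at most $T$ calls to $U'$ by calls to $U$ changes this probability by at most $T\sqrt{2\zeta}=\eta$. This proves the claim.

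For the analysis only, set $\tilde Q_h(s,\hat a)=v$ and $\tilde Q_h(s,a)=\min I_a$ for $a\ne\hat a$. These values satisfy (2), their maximum is $v$, and $\hat a$ attains it. By a union bound, this holds for all $(s,h)$ with probability at least $1-2\eta SH=1-\delta$.

**Correctness.** In both modes, Lemma 4.1 applies with probability at least $1-\delta$. Subtracting $\epsilon/2$ from its conclusions, and using $V_h^{\hat\pi}\le V_h^*$ and $Q_h^{\hat\pi}\le Q_h^*$, proves Theorem 4.3.

**Complexity.** In both modes $\log(1/\zeta)=O(L)$, so one run of $\mathrm{Est}$ costs $O(H^{1.5}\ell^2L/\epsilon)$ queries. Table mode makes $SAH$ runs. Search mode makes at most $SHT=O(SH\sqrt AL)$. This proves Theorem 4.4. ∎

### B.4. Proof of Theorem 4.5

First let $\epsilon<(H-1)/4$. Use the instances of Appendix A.1 with $\gamma=3\epsilon/(H-1)<3/4$.

**Classical samples.** We use a change of measure, as in Mannor and Tsitsiklis (2004). Let $T_i$ count the samples of coordinate $i$ on input $0$. The probabilities $(1\pm\gamma)/2$ lie in $[1/8,7/8]$, so the two Bernoulli laws have relative entropy at most $10\gamma^2$. By the chain rule, the transcripts on $0$ and $\mathbf e_i$ have relative entropy at most $10\gamma^2\,\mathbb ET_i$.

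By the Claim, their total variation distance is at least $0.8$. Pinsker's inequality then gives $10\gamma^2\,\mathbb ET_i\ge1$. Summing over $i$ yields $M/(10\gamma^2)=\Omega(SAH^3/\epsilon^2)$ samples.

**Quantum queries.** We use the adversary method (Ambainis, 2002; Barnum et al., 2003). Encode $b_0$ as $|0\rangle$ and $g_0$ as $|1\rangle$. On each coordinate, let $\mathcal G_x$ be the real rotation of their span that produces the required amplitudes. Elsewhere, choose $\mathcal G_x$ independently of $x$.

Let $\Pi_i$ project the query register onto coordinate $i$. If $x$ and $y$ differ only at $i$, then $\mathcal G_x^\dagger\mathcal G_y-I$ is supported on the range of $\Pi_i$ and has norm at most $\arcsin\gamma\le2\gamma$. The same holds for inverse and controlled queries.

Let $\rho$ be the largest eigenvalue of the adjacency matrix of $\mathcal X$, with nonnegative unit eigenvector $w$. Write $\psi_x$ for the algorithm's current state on input $x$, with measurements deferred. Summing over ordered adjacent pairs, put

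$$W=\sum_{x\sim y}w_xw_y\,|\langle\psi_x|\psi_y\rangle|.$$

Initially $W=\rho$. By the Claim, the final states of adjacent inputs have overlap at most $2\sqrt{0.9\cdot0.1}=0.6$, so finally $W\le0.6\rho$. Only queries change $W$. With $i$ denoting the coordinate where $x$ and $y$ differ, one query changes it by at most

$$2\gamma\sum_{x\sim y}w_x\|\Pi_i\psi_x\|\;w_y\|\Pi_i\psi_y\|\ \le\ 2\gamma\sum_xw_x^2\sum_i\|\Pi_i\psi_x\|^2\ \le\ 2\gamma .$$

At least $\rho/(5\gamma)$ queries are therefore needed. For Q-values, $\mathcal X$ is the $M$-dimensional cube and $\rho=M$. For V-values and policies, $\mathcal X$ is the Cartesian product of $N$ stars with $A-1$ leaves, so $\rho=N\sqrt{A-1}$. This gives parts 2 and 3.

**The remaining range.** It remains to treat $H=2$ and $1/4\le\epsilon<1/2$. Take $\gamma=1$. Then $\Delta=1>2\epsilon$, so the Claim and the quantum argument still hold. Classically, the runs on $0$ and $\mathbf e_i$ agree until $i$ is sampled, so $\mathbb ET_i\ge0.8$. Summing gives $\Omega(SA)$ samples, as required. ∎
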